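# A short proof of the rate of convergence for kernel estimators of regression level sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Laloë and Servien state that the kernel plug-in estimator of a regression level set has expected error $O(1/\sqrt{nh^d})$, the error being the volume of the symmetric difference. Their argument treats the error inside a bounded neighbourhood of the level set. We prove this bound, with weaker conditions on the bandwidth, from the usual bias and variance estimates, Markov's inequality and one elementary integral. A Gaussian example shows that the statement is false if the volume is taken over the whole space. The rate does hold on the whole space, with no further assumption, once the points of very small estimated density are discarded.

**Key-words and phrases:** Regression level set, Kernel estimator, Rate of convergence, Markov's inequality.

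## 1 Introduction

This note concerns the speed at which a kernel method recovers the region where a regression function exceeds a given level. The data $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent copies of a pair $(X,Y)$, where $X$ has a density $f$ on $\mathbb R^d$ and $Y$ is real and bounded. Write $r(x)=\mathbb E[Y\mid X=x]$. Given a probability density $K$ and a bandwidth $h=h_n>0$, put $K_h(x)=K(x/h)$ and

$$\varphi_n(x)=\frac1{nh^d}\sum_{i=1}^nY_iK_h(x-X_i),\qquad f_n(x)=\frac1{nh^d}\sum_{i=1}^nK_h(x-X_i).$$

Let $r_n=\varphi_n/f_n$, with $r_n=0$ where $f_n=0$. For $t>0$, the level set and its estimator are

$$\mathcal L(t)=\{r>t\},\qquad \mathcal L_n(t)=\{r_n>t\}.$$

They are compared through the Lebesgue measure $\lambda$ of their symmetric difference.

For density level sets, Cadre [2] found the exact asymptotics of this error. Laloë and Servien [8, Theorem 2.2] adapted his method to regression and gave the rate $1/\sqrt{nh^d}$. Their proof combines a uniform deviation inequality, the Berry–Esseen theorem, an expansion of the variance, and results of [2] based on the coarea formula. Dau, Laloë and Servien [5] later obtained an exact limit, a question we leave aside. Our comments on [8] refer to its first version; we have not examined the full texts of [5] or of the journal version [9].

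The shortest earlier route to such a rate that we know is that of Audibert and Tsybakov [1, Lemma 3.1] for classifiers, extended to density level sets by Rigollet and Vert [10]. In our setting, it would turn bias and variance estimates into an exponential inequality, derive a margin condition from the assumption on $\nabla r$, and sum over dyadic shells around $\{r=t\}$.

Our proof needs neither the exponential inequality nor the shells. Let $g=(r-t)f$. If its kernel estimator has mean squared error at most $\delta^2$, then a point $x$ with $f(x)>0$ is misclassified with probability at most

$$\frac{2\delta^2}{g(x)^2+\delta^2}.$$

Since $g$ crosses zero with nonzero slope, the integral of this function is of order $\delta$.

The ingredients have precedents. Clearing the denominator of $r_n$ is done in [8, Lemma 4.2]. That a wrong sign forces a large estimation error is classical, and is used in [1]. In nested Monte Carlo simulation, Giles and Haji-Ali [6] integrate a Chebyshev bound on the probability of a wrong sign, which is the same mechanism as ours. Croci, Haji-Ali and Powell [4] use Markov's inequality in level set approximation. Integrating along a direction in which the derivative does not vanish is standard (see for instance [3, Lemma 2.1]), and so is discarding points of small estimated density [7]. Our contribution is to reduce the proof in [8] to these steps and to correct the scope of the statement.

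Section 2 states the results, Section 3 presents the counterexample, and Section 4 contains the proofs. None of the proofs relies on a result from the references.

## 2 Main results

### 2.1 Rate of convergence

Fix a level $t\in(0,\sup r)$. At this level, the assumptions of [8] are the following, for some $t^-\in(0,t)$.

**A0** The set $\mathcal L(t^-)$ is bounded, and $\lambda(\{r=t\})=0$.

**A1** Both $r$ and $f$ are of class $C^2$, and $\inf_{\mathcal L(t^-)}f>0$.

**A2** $\inf_{\{r=t\}}\|\nabla r\|>0$.

**A3** The kernel $K$ is of class $C^1$, is compactly supported, and is a nonincreasing function of $\|x\|$.

In [8], the set $\mathcal L(t^-)$ is called compact. As it is open and nonempty, this has to mean that its closure is compact. If **A0** and **A1** hold with different values of $t^-$, the larger one serves for both.

**Theorem 2.1** *Assume **A0**–**A3**. Let $D$ be the closure of $\mathcal L(t^-)$, or any other compact set on which $f>0$. There is a constant $C$ such that, for all $n\ge1$ and $0<h\le1$,*

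$$\mathbb E\,\lambda\Big(\big(\mathcal L_n(t)\,\Delta\,\mathcal L(t)\big)\cap D\Big)\le C\Big(\frac1{\sqrt{nh^d}}+h^2\Big).$$

*In particular, the left side is $O(1/\sqrt{nh^d})$ whenever $nh^{d+4}$ is bounded.*

The bandwidth conditions in [8] are

$$nh^d/(\log n)^7\to\infty\qquad\text{and}\qquad nh^{d+4}\log n\to0.\tag{1}$$

Theorem 2.1 covers all these bandwidths. It also allows $h=n^{-1/(d+4)}$, which (1) excludes and which gives the rate $n^{-2/(d+4)}$.

### 2.2 The error on the whole space

Theorem 2.2 of [8] is printed without the set $D$. However, its proof (Section 4.2.2, first display) begins by equating the expected error with an integral over $\mathcal L(t^-)$, and then estimates only that integral. This is the quantity bounded in Theorem 2.1.

The omitted term is $\mathbb E\lambda(\mathcal L_n(t)\setminus\mathcal L(t^-))$. By Theorem 2.1, the printed conclusion holds under (1) exactly when this term is $O(1/\sqrt{nh^d})$. Section 3 shows that **A0**–**A3** and (1) do not ensure this, so **the printed statement, taken literally, is false**.

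The next result restores the conclusion on all of $\mathbb R^d$ in two ways. The first keeps the estimator and adds an assumption. The second keeps the assumptions and uses the trimmed estimator

$$\widetilde{\mathcal L}_n(t)=\{r_n>t\}\cap\{f_n\ge a_n\},\qquad a_n=(nh^d)^{-1/4}.$$

**Theorem 2.2** *Assume **A0**–**A3**, $nh^d\to\infty$ and $nh^{d+4}=O(1)$.*

*(i) If $\mathbb P(Y>t,\ X\notin D_0)=0$ for some compact set $D_0$ on which $f>0$, then*

$$\mathbb E\,\lambda\big(\mathcal L_n(t)\,\Delta\,\mathcal L(t)\big)=O(1/\sqrt{nh^d}).$$

*(ii) With no additional assumption,*

$$\mathbb E\,\lambda\big(\widetilde{\mathcal L}_n(t)\,\Delta\,\mathcal L(t)\big)=O(1/\sqrt{nh^d}).$$

## 3 Study of a Gaussian example

Let $X$ be standard normal on $\mathbb R^d$, and let $Y\in\{0,1\}$ have regression function

$$r(x)=\tfrac14+\tfrac12e^{-\|x\|^2}.$$

Take any $t\in(1/3,2/3)$, and $t^-=1/3$. Then $\mathcal L(t^-)$ is a ball, and $\{r=t\}$ is a sphere on which $\nabla r\ne0$. Thus **A0**–**A2** hold.

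**Proposition 3.1** *Suppose that $K$ satisfies **A3**, $nh^d\to\infty$ and $nh^{d+4}=O(1)$. In this example there is $c>0$ such that, for all large $n$,*

$$\mathbb E\,\lambda\big(\mathcal L_n(t)\setminus\mathcal L(t^-)\big)\ge c\,\big(\log(nh^d)\big)^{d/2-1}.$$

The rate $1/\sqrt{nh^d}$ therefore fails on the whole space, in every dimension and for every bandwidth satisfying (1). For $d\ge2$ the expected error does not even tend to zero, so Corollary 2.1 of [8] also needs a restriction.

The cause is that an isolated observation with $Y_i=1$ makes $r_n=1$ around it. The same observation changes $f_n$ very little, which is why the difficulty does not arise for density level sets.

## 4 Proofs

The letters $c$ and $C$ denote positive constants that do not depend on $n$, $h$ or $x$, and need not be the same at each occurrence. From **A3** we use only that the density $K$ is bounded, even, and supported in a ball $\{\|u\|\le R\}$.

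### 4.1 Proof of Theorem 2.1

#### 4.1.1 Preliminary results

The first lemma is the usual bias and variance computation.

**Lemma 4.1** *Fix $\alpha,\beta\in\mathbb R$, and put $s_n=\alpha\varphi_n+\beta f_n$ and $s=(\alpha r+\beta)f$. For all $x\in\mathbb R^d$,*

$$\mathbb Es_n(x)=\int s(x-hu)K(u)\,du,\qquad \operatorname{Var}s_n(x)\le\frac C{nh^d}\int f(x-hu)K(u)\,du.\tag{2}$$

*For $x$ in a fixed compact set and $h\le1$,*

$$\mathbb E\big(s_n(x)-s(x)\big)^2\le C\Big(\frac1{nh^d}+h^4\Big).\tag{3}$$

**Proof of Lemma 4.1** The variable $s_n(x)$ is the average of $n$ independent copies of $Z=h^{-d}(\alpha Y+\beta)K_h(x-X)$. Since $Y$ and $K$ are bounded, $Z^2\le Ch^{-2d}K_h(x-X)$. A change of variables gives (2).

When $x$ lies in a compact set, $h\le1$ and $\|u\|\le R$, the points $x-hu$ stay in a compact set. On it, $f$ and the second derivatives of $s$ are bounded. So the variance is at most $C/(nh^d)$, and

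$$|s(x-hu)-s(x)+h\,u\cdot\nabla s(x)|\le Ch^2.$$

As $\int uK(u)\,du=0$, we get $|\mathbb Es_n(x)-s(x)|\le Ch^2$. This proves (3). $\square$

**Lemma 4.2** *Let $g\in C^1(\mathbb R^d)$, and let $D$ be a compact set in which $g$ and $\nabla g$ have no common zero. Then*

$$\sup_{\delta>0}\int_D\frac{\delta}{g(x)^2+\delta^2}\,dx<\infty.$$

**Proof of Lemma 4.2** By compactness, $D$ is covered by finitely many open cubes with sides parallel to the axes, on each of which either $|g|\ge c$, or $|\partial_jg|\ge c$ for one index $j$. On a cube of the first kind, the integrand is at most $1/(2c)$. On a cube of the second kind, $g$ is strictly monotone along each segment in direction $j$. On such a segment, the substitution $v=g(x)$ gives

$$\int\frac{\delta}{g(x)^2+\delta^2}\,dx_j\le\frac1c\int_{\mathbb R}\frac{\delta}{v^2+\delta^2}\,dv=\frac\pi c.$$

Integrate over the other coordinates and sum over the cubes. $\square$

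#### 4.1.2 Proof of Theorem 2.1

Put $g=(r-t)f$ and $g_n=\varphi_n-tf_n$. Then $g_n=(r_n-t)f_n$ everywhere, because $\varphi_n=0$ where $f_n=0$. By (3), we have $\mathbb E(g_n-g)^2\le\delta^2$ on $D$, where $\delta=C\big((nh^d)^{-1/2}+h^2\big)$.

If $x\in\mathcal L_n(t)\Delta\mathcal L(t)$, then $g_n(x)g(x)\le0$, and hence $(g_n(x)-g(x))^2\ge g(x)^2$. For $x\in D$, Markov's inequality applied to $(g_n(x)-g(x))^2+\delta^2$ therefore gives

$$\mathbb P\big(x\in\mathcal L_n(t)\Delta\mathcal L(t)\big)\le\frac{2\delta^2}{g(x)^2+\delta^2}.$$

Since $f>0$ on $D$, at a zero of $g$ in $D$ we have $r=t$, and so $\nabla g=f\nabla r\ne0$ by **A2**. Fubini's theorem and Lemma 4.2 now yield

$$\mathbb E\,\lambda\Big(\big(\mathcal L_n(t)\Delta\mathcal L(t)\big)\cap D\Big)\le2\delta\int_D\frac{\delta}{g(x)^2+\delta^2}\,dx\le C\delta.\qquad\square$$

### 4.2 Proof of Theorem 2.2

Let $D$ be the closed $\eta$-neighbourhood of $D_0\cup\overline{\mathcal L(t^-)}$ in case (i), and of $\overline{\mathcal L(t^-)}$ in case (ii). This set is compact and contains $\mathcal L(t)$. Choose $\eta>0$ so small that $m=\min_Df>0$. Since $h\to0$, we may assume that $h\le1$ and $Rh\le\eta$.

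(i) If $r_n(x)>t$, then some $i$ satisfies $Y_i>t$ and $\|x-X_i\|\le Rh$. Almost surely, every $X_i$ with $Y_i>t$ lies in $D_0$. So $\mathcal L_n(t)\subset D$ almost surely, and Theorem 2.1 bounds the whole error.

(ii) The set $\widetilde{\mathcal L}_n(t)\Delta\mathcal L(t)$ is contained in the union of

$$\big(\mathcal L_n(t)\Delta\mathcal L(t)\big)\cap D,\qquad D\cap\{f_n<a_n\},\qquad\widetilde{\mathcal L}_n(t)\setminus D.$$

Theorem 2.1 handles the first set.

For the second, take $n$ so large that $a_n\le m/2$. For $x\in D$, Markov's inequality and (3) give

$$\mathbb P(f_n(x)<a_n)\le\frac4{m^2}\,\mathbb E\big(f_n(x)-f(x)\big)^2\le\frac C{nh^d}.$$

The expected volume of this set is thus $O(1/(nh^d))$.

For the third, put $s_n=\varphi_n-t^-f_n=(r_n-t^-)f_n$ and let $x\notin D$. We have $r\le t^-$ within distance $Rh$ of $x$, so $\mathbb Es_n(x)\le0$ by (2). On the other hand, $x\in\widetilde{\mathcal L}_n(t)$ forces $s_n(x)>(t-t^-)a_n$. By Chebyshev's inequality, (2) and $\int f=1$,

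$$\mathbb E\,\lambda\big(\widetilde{\mathcal L}_n(t)\setminus D\big)\le\int_{\mathbb R^d}\frac{\operatorname{Var}s_n(x)}{(t-t^-)^2a_n^2}\,dx\le\frac C{nh^da_n^2}=\frac C{\sqrt{nh^d}}.\qquad\square$$

### 4.3 Proof of Proposition 3.1

Write $N=nh^d$ and

$$A_n=\{x:\ 2\log N\le\|x\|^2\le2\log N+1\}.$$

For large $n$, this shell is disjoint from $\mathcal L(t^-)$ and has volume at least $c(\log N)^{d/2-1}$.

Since $h=O(N^{-1/4})$, we have $h\sqrt{\log N}\to0$. Hence $\|x-hu\|^2=2\log N+O(1)$ uniformly over $x\in A_n$ and $\|u\|\le R$, and so $c/N\le f(x-hu)\le C/N$. It follows that

$$q(x):=\mathbb P\big(K_h(x-X)>0\big)=h^d\int_{\{K>0\}}f(x-hu)\,du$$

lies between $c/n$ and $C/n$ on $A_n$.

Consider the event that exactly one observation has positive weight at $x$, and that its response is $1$. On this event, $r_n(x)=1>t$. As $r\ge1/4$, for $x\in A_n$ and large $n$ we obtain

$$\mathbb P\big(x\in\mathcal L_n(t)\big)\ge\tfrac14\,n\,q(x)\big(1-q(x)\big)^{n-1}\ge c.$$

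Integrating over $A_n$ proves the proposition. $\square$
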